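# The price of a fixed controller order in H-infinity control of time-delay systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the best strong H-infinity norm achievable by a delay-free controller of order $n$ approaches the optimum over all linear time-invariant controllers. The plant is a multivariable system of delay differential algebraic equations of index one. We assume that it is strongly stable, possibly after a preliminary feedback, that it satisfies the rank conditions of a regular H-infinity problem, and that its high-frequency gain lies below the optimum. If the delays first appear in the term $s^{-r}$ of the expansion of the plant at infinity, then the loss is $O(n^{-r-1})$. This is one power of $n$ better than uniform rational approximation of the plant gives, and it includes the neutral case $r=0$. Suppose in addition that $r\ge1$, that non-causal control would do strictly better, and that the worst-case disturbance is unique. We then give a necessary and sufficient condition for the rate to be exact. If, moreover, the leading delayed term contains a single exponential, we find the exact asymptotic constant, and we show that one delay in the controller reduces the loss to $o(n^{-r-1})$.

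## 1. Introduction

Optimal $\mathcal H_\infty$ controllers for time-delay systems are in general infinite-dimensional [3, 10], whereas implemented controllers have finitely many states. Gumussoy and Michiels [6] let the designer prescribe the order. They tune the controller by minimizing the *strong* $\mathcal H_\infty$ norm, the least upper bound on the norm that survives infinitesimal changes of the delays. Their framework applies to plants given by delay differential algebraic equations (DDAEs),

$$
E\dot x(t)=A_0x(t)+\sum_{i=1}^mA_ix(t-\tau_i)+B\begin{bmatrix}w(t)\\u(t)\end{bmatrix},\qquad \begin{bmatrix}z(t)\\y(t)\end{bmatrix}=Cx(t).\tag{1.1}
$$

The matrices are real and the delays positive. The signals $w,u,z,y$ are the disturbance, the control, the performance output and the measurement.

This leaves open what is lost by prescribing the order. Let $\gamma_n$ be the best strong norm achievable by a delay-free controller with at most $n$ states. Let $\gamma$ be the optimal norm over all stabilizing linear time-invariant controllers. The number $\gamma_n$ is the global infimum of a non-smooth, non-convex function, so local optimization only bounds it from above.

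Earlier work approaches finite-order design through a rational model of the plant [8, 12, 13], and convergence of the resulting performance is established in [12]. The possible accuracy of such models was determined by Glover, Lam and Partington [5]: when the delayed part has relative degree $r\ge1$, the best uniform error at degree $n$ is of order $n^{-r}$. A robustness argument, as in [13], turns the model error into a performance guarantee of the same order. This gives no lower bound on $\gamma_n-\gamma$. It also does not apply to $r=0$, where uniform rational approximation is in general impossible.

In this article we prove that

$$\gamma_n-\gamma=O(n^{-r-1})$$

for every strongly stable, regular plant whose high-frequency gain is below $\gamma$ (Theorem 4.2). The exponent cannot be improved for any $r\ge0$.

For $r\ge1$ we obtain more, provided that non-causal control would do strictly better and the worst-case disturbance is unique. The jumps of the worst-case signals then define a scalar *ripple function* $\rho$, and the rate is exact if and only if $\rho\not\equiv0$. If $\rho(s)=ce^{-sh}$, as for a single input delay or a single state delay, then (Theorem 5.6)

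$$
\lim_{n\to\infty}n^{r+1}(\gamma_n-\gamma)=\frac{|c|\,h^{r+1}}{(r+1)\,\pi^{r+2}}.\tag{1.2}
$$

Formula (1.2) has a simple interpretation. A controller of order $n$ can follow the oscillation $e^{-j\omega h}$ up to the frequency $\pi n/h$. Beyond it, the closed-loop gain must be lowered by the height of the remaining ripple, which is proportional to $\omega^{-r}$. Lowering the gain is charged at the spectral density of the worst-case disturbance, which is proportional to $\omega^{-2}$. The integral of the product gives (1.2).

The upper bounds come from full-order designs for weighted rational models. In the setting of (1.2), a convex synthesis therefore solves the non-convex fixed-order problem to leading order.

Section 2 presents examples and Section 3 states the assumptions. Section 4 proves the convergence rate. Section 5 treats lower bounds, the constant, and delays in the controller. An explicit case is worked out in Section 6, and Section 7 concludes. The appendices contain standard tools and the rational approximations.

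### Notations

- $j$ is the imaginary unit, and $|\cdot|$ is the Euclidean or spectral norm.
- $\overline{\mathbb D}^m$ is the closed unit polydisc, $\mathbb T^m$ is the torus, and $e^{-s\vec\tau}=(e^{-s\tau_1},\dots,e^{-s\tau_m})$.
- $\mathcal L_2$ is the space of square integrable vector functions on $\mathbb R$, with norm $\|\cdot\|$. Its subspaces $\mathcal L_+$ and $\mathcal L_-$ consist of the functions supported in $t\ge0$ and $t\le0$. The Sobolev spaces are $H^k$.
- Transfer functions act on $\mathcal L_2$ as Fourier multipliers. We identify a signal with its Fourier transform when the argument is $j\omega$, and we often omit that argument.
- "Stable rational" means real, rational and in $\mathcal H_\infty$. "Degree" means McMillan degree.
- $a\lesssim b$ means $a\le\mathrm{const}\cdot b$, with a constant independent of $n$, $\Omega$ and $\omega$. Also, $O(\Omega^{-\infty})$ means $O(\Omega^{-k})$ for every $k$.
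- $\mu_\Omega(\omega)=\omega^2/(\omega^2+\Omega^2)$.

## 2. Motivating examples

The following systems can be written in the form (1.1) by means of slack variables [6, §2].

**Example 2.1.** Consider $\dot x=Ax+B_1w+B_2u(t-\tau)$ with outputs $(z,y)=Cx+D(w,u)$. If $CB_2\neq0$, the delay first appears at high frequency through the term $CB_2e^{-s\tau}/s$. Here $r=1$.

**Example 2.2.** Consider $\dot x=A_0x+A_1x(t-\tau)+B(w,u)$ with the same outputs. If $CA_1B\ne0$, the first delayed term is $CA_1Be^{-s\tau}/s^2$. Here $r=2$.

**Example 2.3.** For $\kappa\ne0$ and an integer $r\ge0$, let the transfer function from $(w,u)$ to $(z,y)$ be

$$
G(s)=\begin{bmatrix}\dfrac2{s+1}&\dfrac{s-1}{s+1}\\[2mm]1&\dfrac{\kappa e^{-s\tau}}{(s+1)^r}\end{bmatrix}.\tag{2.1}
$$

Every stable closed loop has $T(1)=1$. The irrational controller $K=1/(1+G_{22})$ gives $T\equiv1$. Hence $\gamma=1$, whatever the values of $\kappa,\tau,r$. These parameters only affect the price of a finite order, which we determine in Section 6.

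## 3. Preliminaries

### Transfer functions

Let $A(\zeta)=A_0+\sum_iA_i\zeta_i$. Let the columns of $U$ and $V$ be bases of the left and right null spaces of $E$.

**Assumption 3.1.** The matrix $U^TA(\zeta)V$ is nonsingular for $\zeta\in\overline{\mathbb D}^m$, and $sE-A(e^{-s\vec\tau})$ is nonsingular for $\Re s\ge0$.

This expresses that (1.1) has index one and is strongly exponentially stable [7, 11]. Put

$$\mathbb G(s,\zeta)=C(sE-A(\zeta))^{-1}B,\qquad G(s)=\mathbb G(s,e^{-s\vec\tau})=\begin{bmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{bmatrix}.$$

Elimination of the algebraic variables shows that $\mathbb G$ is analytic in $(1/s,\zeta)$ near $\{0\}\times\overline{\mathbb D}^m$. Thus, for large $|s|$,

$$
\mathbb G(s,\zeta)=\sum_{k\ge0}\mathbb G_k(\zeta)s^{-k},\tag{3.1}
$$

where the $\mathbb G_k$ are rational and have no poles in $\overline{\mathbb D}^m$. The function $\mathbb G_0(e^{-s\vec\tau})$ is the asymptotic transfer function of [6].

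**Definition 3.2.** The *relative degree of the delays*, $r$, is the least $k$ for which $\mathbb G_k$ is not constant.

If there is no such $k$, then $G$ is rational, and we disregard this case.

A finite-dimensional controller $u=Ky$ is *admissible* if the closed-loop DDAE satisfies Assumption 3.1. Then $Q=K(I-G_{22}K)^{-1}\in\mathcal H_\infty$, and the closed-loop transfer function is

$$T_Q=G_{11}+G_{12}QG_{21}.$$

By [6, Proposition 4.3 and Theorem 4.5], its strong $\mathcal H_\infty$ norm equals

$$
\max\Big(\|T_Q\|_\infty,\ \max_{\zeta\in\mathbb T^m}|\mathbb T_a(\zeta)|\Big),\tag{3.2}
$$

where $\mathbb T_a(\zeta)$ is the feedback interconnection of $\mathbb G_0(\zeta)$ and $K(\infty)$. For $r\ge1$ this is just $\|T_Q\|_\infty$.

We define $\gamma_n$ as the infimum of (3.2) over admissible controllers with at most $n$ states, and we put

$$\gamma=\inf_{Q\in\mathcal H_\infty}\|T_Q\|_\infty\le\gamma_n .$$

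### Assumptions

Assumption 3.1 and the next two assumptions are in force throughout.

**Assumption 3.3.** The matrices $G_{12}^*G_{12}$ and $G_{21}G_{21}^*$ are uniformly positive definite on the imaginary axis. The same holds for the corresponding blocks of $\mathbb G_0$ on $\mathbb T^m$.

**Assumption 3.4.** $\gamma_a:=\max_{\zeta\in\mathbb T^m}|\mathbb G_{0,11}(\zeta)|<\gamma$.

Assumption 3.3 is the usual regularity condition. It implies

$$|Q(j\omega)|\lesssim1+|T_Q(j\omega)|.\tag{3.3}$$

If there is no feedthrough from $w$ to $z$, Assumption 3.4 only says that $\gamma>0$.

**Remark 3.5.** A plant, stable or not, may first be combined with any admissible controller $(A_K,B_K,C_K,D_K)$ of order $n_0$. The construction is a form of the Youla parametrization [15]. Choose $F,H$ such that $A_K+B_KF$ and $A_K-HC_K$ are Hurwitz, and append the equations

$$\dot x_K=A_Kx_K+B_Ky+H\tilde u,\qquad u=C_Kx_K+D_Ky+\tilde u,\qquad\tilde y=y-Fx_K .$$

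The new plant, with control $\tilde u$ and measurement $\tilde y$, satisfies Assumption 3.1. A controller of order $n$ for it is a controller of order $n+n_0$ for the old plant.

Conversely, let $K$ be admissible for the old plant, and use

$$\dot\xi=A_K\xi+B_K\hat y+H\tilde u,\qquad \hat y=\tilde y+F\xi,\qquad\tilde u=K\hat y-C_K\xi-D_K\hat y .$$

The closed loop is a cascade of three parts: the autonomous error $\xi-x_K$ with matrix $A_K+B_KF$, the old closed loop, and the state $x_K$ with matrix $A_K-HC_K$. It is therefore strongly stable and has the same strong norm.

Thus the two sequences $\gamma_n$ interlace with a shift of $n_0$. The asymptotic results below hold for the old plant whenever the new plant satisfies their hypotheses.

### The dual problem

For $f=(w,z)\in\mathcal L_2$, introduce

$$
M=\begin{bmatrix}\gamma I&-G_{11}^*\\-G_{11}&\gamma I\end{bmatrix},\qquad L=\begin{bmatrix}G_{21}&0\\0&G_{12}^*\end{bmatrix},\qquad\Pi=\begin{bmatrix}1_{t<0}I&0\\0&1_{t>0}I\end{bmatrix},
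$$

and

$$\mathcal X=\ker\Pi L=\{(w,z):G_{21}w\in\mathcal L_+,\ G_{12}^*z\in\mathcal L_-\},\qquad\mathcal E(f)=\langle Mf,f\rangle .$$

On $\mathcal X$ we have $\langle T_Qw,z\rangle=\langle G_{11}w,z\rangle$ for every $Q\in\mathcal H_\infty$. By Lemma A.1, an optimal real parameter $Q_*$ exists, and the infimum of $\mathcal E$ on the unit sphere of $\mathcal X$ is zero.

## 4. The convergence rate of the fixed-order optimum

We first show that a margin at frequencies above $\Omega$ can be bought at a cost that is smaller by a factor of order $\Omega$.

**Proposition 4.1.** There exists $\delta>0$ such that, for all $\Omega\ge1$ and $\lambda\in[0,1]$, some $Q\in\mathcal H_\infty$ satisfies

$$
|T_Q(j\omega)|\le\gamma+\lambda\big(\Omega^{-1}-\delta\mu_\Omega(\omega)\big)\quad\text{for almost all }\omega.\tag{4.1}
$$

*Proof.* **Step 1: a boundedness property.** By Assumption 3.4 there is $k_0>0$ such that $M+\Lambda$ is uniformly positive, where $\Lambda=k_0/(1+\omega^2)$. Consider

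$$
\mathcal S=\begin{bmatrix}M+\Lambda&L^*\Pi\\\Pi L&I-\Pi\end{bmatrix}.\tag{4.2}
$$

Its Schur complement is the identity on $\ker\Pi$. On the range of $\Pi$ it is uniformly negative, because $LL^*$ is uniformly positive. Hence $\mathcal S$ is invertible on $\mathcal L_2$. We claim that $\mathcal S^{-1}$ is also bounded on $\mathcal L_2\cap\mathcal L_\infty$. The argument is of Bochner–Phillips type [1, 9].

For $\theta\in\mathbb R^m$, define $\mathcal S_a(\theta)$ by deleting $\Lambda$ from (4.2) and replacing $G(j\omega)$ by $\mathbb G_0(e^{-j(\omega\vec\tau+\theta)})$. This operator is invertible for the same reason as $\mathcal S$. It is smooth and periodic in $\theta$, so

$$\mathcal S_a(\theta)^{-1}=\sum_{k\in\mathbb Z^m}Z_ke^{-jk\cdot\theta},\qquad\sum_k\|Z_k\|<\infty .$$

Let $J_\nu$ be multiplication by $e^{j\nu t}$, and let $S_\ell$ be the delay by $\ell$. From $J_\nu^{-1}\mathcal S_a(\theta)J_\nu=\mathcal S_a(\theta+\nu\vec\tau)$ we get $J_\nu^{-1}Z_kJ_\nu=e^{-j\nu k\cdot\vec\tau}Z_k$. Thus $Z_kS_{-k\cdot\vec\tau}$ commutes with every $J_\nu$. It is therefore multiplication by a matrix function of $t$ bounded by $\|Z_k\|$. It follows that $\mathcal S_a(0)^{-1}$ is bounded on $\mathcal L_2\cap\mathcal L_\infty$.

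The difference $\mathcal K=\mathcal S-\mathcal S_a(0)$ is built from $\Pi$ and from multipliers of size $O((1+|\omega|)^{-1})$. It maps $\mathcal L_2$ boundedly into $\mathcal L_2\cap\mathcal L_\infty$. The claim follows from $\mathcal S^{-1}=\mathcal S_a(0)^{-1}(I-\mathcal K\mathcal S^{-1})$. The same splitting shows that $L$ is bounded on $\mathcal L_2\cap\mathcal L_\infty$.

**Step 2: a high-frequency estimate.** Given $f\in\mathcal X$, put $(f_1,p)=\mathcal S^{-1}(\Lambda f,0)$ and $f_2=f-f_1$. Then $f_1,f_2\in\mathcal X$. Since $\mathcal E\ge0$ on $\mathcal X$,

$$\langle(M+\Lambda)f_2,f_2\rangle=\langle Mf,f_2\rangle\le\mathcal E(f)^{1/2}\mathcal E(f_2)^{1/2}.$$

Hence $\|f_2\|^2\lesssim\mathcal E(f)$.

By Step 1, the supremum norms of $p$ and $Lf_1$ are $\lesssim\|f\|$. For $\ell>0$,

$$\mathcal S(S_\ell-I)\begin{bmatrix}f_1\\p\end{bmatrix}=\begin{bmatrix}(S_\ell-I)\Lambda f+L^*[\Pi,S_\ell]p\\ [\Pi,S_\ell](Lf_1-p)\end{bmatrix}.$$

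The diagonal blocks of the commutator $[\Pi,S_\ell]$ are $\pm1_{[0,\ell]}S_\ell$. Consequently $\|(S_\ell-I)f_1\|^2\lesssim\ell\|f\|^2$, uniformly in $\ell$. Since

$$\mu_\Omega(\omega)=\tfrac12\int_0^\infty\Omega e^{-\Omega\ell}|e^{-j\omega\ell}-1|^2d\ell,$$

we obtain $\langle\mu_\Omega f_1,f_1\rangle\lesssim\|f\|^2/\Omega$. Thus, for some $\delta\in(0,\gamma/2]$,

$$
\delta\langle\mu_\Omega f,f\rangle\le\mathcal E(f)+\|f\|^2/\Omega,\qquad f\in\mathcal X.\tag{4.3}
$$

**Step 3: duality.** Write $\gamma+\Omega^{-1}-\delta\mu_\Omega=|W|^2$, where $W$ is scalar, of first order, and $W^{\pm1}\in\mathcal H_\infty$. Then (4.3) reads

$$2\Re\langle G_{11}w,z\rangle\le\|Ww\|^2+\|W^*z\|^2 .$$

The map $(w,z)\mapsto(Ww,W^*z)$ is a bijection of $\mathcal X$. Lemma A.1, applied to $W^{-2}G_{11}$, $G_{12}$, $G_{21}$, therefore gives (4.1) for $\lambda=1$. Convex combinations with $Q_*$ give the other values of $\lambda$. ∎

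The margin in (4.1) absorbs the error of a rational model that is accurate up to frequencies of order $\Omega$.

**Theorem 4.2.** Under Assumptions 3.1, 3.3 and 3.4,

$$0\le\gamma_n-\gamma=O(n^{-r-1}).$$

*Proof.* It suffices to construct, for all large $\Omega$, an admissible controller of order $O(\Omega)$ with strong norm $\gamma+O(\Omega^{-r-1})$. We may assume that $\delta\le1$ and $2\delta\le\gamma-\gamma_a$. For a model $\hat G$ we write $\hat T_Q=\hat G_{11}+\hat G_{12}Q\hat G_{21}$. We use the models $G^\Omega$ of Lemma B.2, which satisfy (3.3) uniformly.

**Case $r\ge1$.** Take $\hat G=G^\Omega$, so that $|G-\hat G|\lesssim\Omega^{-r}(\mu_\Omega+\Omega^{-1})$. Take $Q$ from (4.1) with $\lambda=R\Omega^{-r}$. By (3.3), it is bounded independently of $R$ and $\Omega$ as long as $\lambda\le1$. If the constant $R$ is large enough, then

$$
|\hat T_Q|<\gamma+\lambda\big(2\Omega^{-1}-\tfrac12\delta\mu_\Omega\big),\tag{4.4}
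$$

with a margin independent of $\omega$.

Write the right-hand side as $|W|^2$, as above, and apply Lemma A.2 to $\hat G$ with $z$ weighted by $W^{-2}$. We get a controller of order $O(\Omega)$ whose model parameter $\hat Q$ satisfies (4.4). Again $\hat Q$ is bounded independently of $R$ and $\Omega$.

By Lemma A.3 the controller is admissible for large $\Omega$. The true closed loop differs from $\hat T_{\hat Q}$ by $O(\Omega^{-r}(\mu_\Omega+\Omega^{-1}))$. For large $R$, its norm is therefore at most $\gamma+3R\Omega^{-r-1}$.

**Case $r=0$.** The model error is no longer small, so we also make the controller small at high frequency. Take $Q$ from (4.1) with $\lambda=1$, and put

$$Q_1(s)=\varphi(s/\Omega)Q(s),\qquad\varphi(s)=\Big(\frac{1+2s}{(1+s)^2}\Big)^{\eta}.$$

Then $T_{Q_1}=\varphi T_Q+(1-\varphi)G_{11}$, with $\varphi$ evaluated at $s/\Omega$. For $|\omega|\le\Omega$ we have $|1-\varphi|=O(\eta)\mu_\Omega$. For $|\omega|\ge\Omega$, the value of $\varphi$ lies within $O(\eta)$ of $[0,1]$, while $\mu_\Omega\ge\frac12$ and $|G_{11}|\le\gamma-\delta$. So a fixed small $\eta>0$ gives

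$$
|T_{Q_1}|\le\gamma+\Omega^{-1}-\tfrac12\delta\mu_\Omega.\tag{4.5}
$$

Let $\hat G=G^{R\Omega}$. Add the performance output $\psi u$, where $\psi(s)=s/(\eta_1(s+R\Omega))$. We choose first $\eta_1$ small, then $R$ large, then $\Omega$ large.

For $|\omega|\le R\Omega$, the function $\hat T_{Q_1}$ satisfies (4.5) up to $O(\Omega^{-\infty})$. For $|\omega|>R\Omega$ we have $|\hat T_{Q_1}|\le\gamma-\delta$, because $|\hat G_{11}|\le\gamma_a+o(1)$ and $\varphi(\infty)=0$. The new output satisfies

$$|\psi Q_1\hat G_{21}|^2\lesssim\eta_1^{-2}\mu_\Omega\sup_{\xi\in\mathbb R}\frac{(1+\xi^2)|\varphi(j\xi)|^2}{R^2+\xi^2}.$$

The supremum tends to zero as $R\to\infty$, so this term is absorbed by the margin in (4.5). The augmented model loop thus has norm less than $\gamma+2/\Omega$.

Lemma A.2 gives a controller of order $O(\Omega)$ with the same bound. Its model parameter satisfies $|\hat Q|\lesssim1$ everywhere, and $|\hat Q|\lesssim\eta_1$ for $R\Omega\le|\omega|\le\infty$. The constants do not depend on $\eta_1$ or $R$. For small $\eta_1$, Lemma A.3 applies.

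The true closed-loop gain is at most $\gamma+3/\Omega$ for $|\omega|\le R\Omega$. At higher frequencies it is at most $\gamma_a+o(1)+O(\eta_1)<\gamma$. Likewise $|\mathbb T_a|\le\gamma_a+O(\eta_1)<\gamma$ on $\mathbb T^m$. Formula (3.2) completes the proof. ∎

## 5. Sharpness of the rate and the asymptotic constant

In this section we add the following assumption.

**Assumption 5.1.** We have $r\ge1$ and

$$\sup_{\omega\in\mathbb R}\ \min_Y|G_{11}(j\omega)+G_{12}(j\omega)YG_{21}(j\omega)|<\gamma,$$

where $Y$ ranges over complex matrices.

The left-hand side is the optimum for non-causal controllers.

### 5.1. Worst-case signals

A *worst-case pair* is a real $(w,z)\in\mathcal X$ with $\|w\|=\|z\|=1$ and $\langle G_{11}w,z\rangle=\gamma$. We call it *unique* if it is unique up to sign.

For such a pair, equality in the Cauchy–Schwarz inequality gives $T_{Q_*}w=\gamma z$ and $T_{Q_*}^*z=\gamma w$. Put $u=Q_*G_{21}w\in\mathcal L_+$ and $v=Q_*^*G_{12}^*z\in\mathcal L_-$. Then

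$$
\gamma z=G_{11}w+G_{12}u,\qquad\gamma w=G_{11}^*z+G_{21}^*v.\tag{5.1}
$$

By Assumption 3.3, these equations determine $u$ and $v$ from the pair.

**Proposition 5.2.** The following statements hold.

1. A worst-case pair exists. If it is unique, then $\mathcal E$ is uniformly positive on its orthogonal complement in $\mathcal X$.
2. The signals $w,z,u,v$ belong to $H^r(\mathbb R\setminus\{0\})$.
3. If the pair is unique, then the jumps $w_0=w(0+)-w(0-)$ and, likewise, $z_0,u_0,v_0$ are all nonzero.

*Proof.* The function $G$ is continuous on the extended imaginary axis. A partition of unity gives a continuous $Y$ on that axis with $\|G_{11}+G_{12}YG_{21}\|_\infty<\gamma$. On $\mathcal X$, the form $\langle YG_{21}w,G_{12}^*z\rangle$ is a Hankel form with continuous symbol, so it is compact by Hartman's theorem [14]. Hence $\mathcal E$ is the sum of a uniformly positive form and a compact form on $\mathcal X$. Its infimum on the unit sphere is zero, so zero is an isolated eigenvalue. The eigenspace is invariant under conjugation. This proves statement 1.

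Let $f=(w,z)$ and $p=-(v,u)$. Equations (5.1) and the support conditions say that $\mathcal S(f,p)=(\Lambda f,0)$, that is,

$$(f,p)=\mathcal S_a(0)^{-1}\big((\Lambda f,0)-\mathcal K(f,p)\big).$$

Since $r\ge1$, the operator $\mathcal S_a(0)$ is multiplication by a matrix that is constant on each half-line. Moreover, $G-\mathbb G_0$ is the sum of a strictly proper stable rational function and a term $O((1+|\omega|)^{-r})$. The first part and its adjoint gain one derivative on $\mathbb R\setminus\{0\}$. The second part and its adjoint map $\mathcal L_2$ into $H^r(\mathbb R)$. Statement 2 follows by induction.

The relations $T_{Q_*}w=\gamma z$ and $T_{Q_*}^*z=\gamma w$ give $|w(j\omega)|=|z(j\omega)|$ almost everywhere, so $|w_0|=|z_0|$. Suppose that these jumps vanish. Then $f\in H^1(\mathbb R)$, and $\dot f$ satisfies the same relations and support conditions as $f$. Uniqueness makes $\dot f$ a multiple of $f$, which is impossible for $0\ne f\in\mathcal L_2$.

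Finally, the jumps in (5.1) satisfy

$$\gamma z_0=\mathbb G_{0,11}w_0+\mathbb G_{0,12}u_0,\qquad\gamma w_0=\mathbb G_{0,11}^Tz_0+\mathbb G_{0,21}^Tv_0 .$$

Since $|\mathbb G_{0,11}|<\gamma$, neither $u_0$ nor $v_0$ vanishes. ∎

**Definition 5.3.** Let $a_0=(w_0,u_0)$ and $b_0=(z_0,v_0)$. The *ripple function* of the pair is

$$
\rho(s)=b_0^T\big(\mathbb G_r(e^{-s\vec\tau})-\mathbb G_r(0)\big)a_0.\tag{5.2}
$$

It is an absolutely convergent sum of terms $c_he^{-sh}$, with $h>0$ and $c_h\in\mathbb R$.

### 5.2. Lower bounds

We reduce the problem to one-sided rational approximation of the ripple. We then count level crossings, as in the classical argument of de la Vallée Poussin.

**Proposition 5.4.** If a worst-case pair has $\rho\not\equiv0$, then $\liminf n^{r+1}(\gamma_n-\gamma)>0$. If $\rho(s)=ce^{-sh}$, this lower limit is at least the right-hand side of (1.2).

*Proof.* **Step 1: the loss as an integral.** Put $\varepsilon=\gamma_n-\gamma+n^{-r-2}$ and $g=\gamma+\varepsilon$. By Theorem 4.2, $\varepsilon=O(n^{-r-1})$. Choose an admissible $K$ of order at most $n$ such that $T=T_Q$ has norm at most $g$. By (3.3), $Q$ is bounded uniformly in $n$.

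For vectors $x_1,x_2$, the Hermitian form

$$D_\omega(x_1,x_2)=g(|x_1|^2+|x_2|^2)-2\Re\,x_2^*T(j\omega)x_1$$

is nonnegative. The worst-case pair is real and satisfies $\langle Tw,z\rangle=\gamma$, so

$$
\int_0^\infty D_\omega(w,z)\,d\omega=2\pi\varepsilon.\tag{5.3}
$$

Both $|Tw-gz|^2$ and $|T^*z-gw|^2$ are at most $gD_\omega(w,z)$. With (5.1) and Assumption 3.3, this gives

$$
\|QG_{21}w-u\|^2+\|Q^*G_{12}^*z-v\|^2=O(\varepsilon)=o(1/n).\tag{5.4}
$$

**Step 2: a rational comparison function.** Fix $0<\xi_1<\xi_2$ and let $I_n=[\xi_1n,\xi_2n]$. By Proposition 5.2, the pair $(w,z)$ is the sum of a function in $H^r(\mathbb R)$ and a function $(w^\circ,z^\circ)$ equal to $e^{-t}1_{t>0}$ times a real polynomial. The transform of the first part has norm $o(n^{-r})$ in $L_2(I_n)$. The transform of the second part is rational. Since $D_\omega^{1/2}$ is a bounded seminorm and $r\ge1$, equation (5.3) yields

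$$
\int_{I_n}D_\omega(w^\circ,z^\circ)\,d\omega\le2\pi\varepsilon+o(n^{-r-1}).\tag{5.5}
$$

Let $T^\circ$ be the interconnection of $K$ with the rational function $\mathbb G(s,0)$. Its degree is at most $n+O(1)$. Put $\Delta=G-\mathbb G(\cdot,0)$. For large $n$, on $I_n$,

$$\Delta=(j\omega)^{-r}\big(\mathbb G_r(e^{-j\omega\vec\tau})-\mathbb G_r(0)\big)+O(n^{-r-1}),$$

$$T-T^\circ=\begin{bmatrix}I&G_{12}Q\end{bmatrix}\Delta\begin{bmatrix}I\\QG_{21}\end{bmatrix}+O(n^{-2r}).$$

By (5.4), the vectors $(w^\circ,QG_{21}w^\circ)$ and $(z^\circ,Q^*G_{12}^*z^\circ)$ differ from $a_0/(j\omega)$ and $b_0/(j\omega)$ by $o(n^{-1/2})$ in $L_2(I_n)$. Hence, up to an error $o(n^{-r-1})$ in $L_1(I_n)$,

$$D_\omega(w^\circ,z^\circ)=F(\omega)-2\omega^{-r-2}p(\omega),$$

where

$$p(\omega)=\Re\big(j^{-r}\rho(j\omega)\big),\qquad F=g(|w^\circ|^2+|z^\circ|^2)-2\Re\,z^{\circ*}T^\circ w^\circ .$$

The function $F$ is rational in $\omega^2$, of degree at most $n+O(1)$, and it has no poles on $I_n$.

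Choose real polynomials $P_n$ of degree $o(n)$ such that $P_n(\xi^2)\to\xi^{r+2}$ uniformly on $[\xi_1,\xi_2]$. Set $F_n=\frac12n^{r+2}P_n(\omega^2/n^2)F$. Unless it is constant, $F_n$ takes each value at most $n+o(n)$ times on $I_n$. Nonnegativity of $D_\omega$ and (5.5) give

$$
\int_{I_n}(p-F_n)_+\,d\omega=o(n),\qquad\int_{I_n}\frac{|F_n-p|}{\omega^{r+2}}\,d\omega\le\pi\varepsilon+o(n^{-r-1}).\tag{5.6}
$$

**Step 3: a general ripple.** If $\rho\not\equiv0$, then $p$ is a nonzero almost periodic function with mean zero. So there are $\ell,k_1>0$ such that its positive and negative parts both have integral at least $k_1$ over every interval of length $\ell$.

Take $\xi_1=1$ and $\xi_2=1+3\ell$, and divide $I_n$ into $3n$ such intervals. For large $n$, the function $F_n$ does not change sign on at least $n$ of them. On each of these, $\int|F_n-p|\ge k_1$. The first assertion follows from (5.6).

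**Step 4: a single exponential.** We may assume $c\neq0$. Now $p$ is a sinusoid of amplitude $|c|$ and period $\ell=2\pi/h$. Divide $I_n$ into periods running from crest to crest, and discard the incomplete ones.

Fix a level $\lambda\in(-|c|,|c|)$. Each period consists of a middle interval on which $p<\lambda$, of length $\ell(\lambda)$, and two end intervals. By the first estimate in (5.6), only $o(n)$ periods have $F_n\le\lambda$ throughout one of their end intervals. In any other period, if $F_n<\lambda$ somewhere in the middle interval, then $F_n=\lambda$ has two solutions inside that period.

Therefore $F_n\ge\lambda$ throughout the middle interval in all but $n/2+o(n)$ periods. The exceptional periods have total length at most $\pi n/h+o(n)$. Take $\xi_2>\xi_1+\pi/h$. Since $\omega^{-r-2}$ decreases,

$$\liminf_{n\to\infty}n^{r+1}\int_{I_n}\frac{1_{\{p<\lambda\le F_n\}}}{\omega^{r+2}}\,d\omega\ge\frac{\ell(\lambda)}\ell\int_{\xi_1+\pi/h}^{\xi_2}\frac{d\xi}{\xi^{r+2}} .$$

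Integrate over $\lambda$ and apply Fatou's lemma. The integral of $\ell(\lambda)/\ell$ is the mean of $|c|-p$, which equals $|c|$. So (5.6) gives

$$\pi\liminf_{n\to\infty}n^{r+1}\varepsilon\ge|c|\int_{\xi_1+\pi/h}^{\xi_2}\xi^{-r-2}d\xi .$$

Let $\xi_1\to0$ and $\xi_2\to\infty$. ∎

### 5.3. An asymptotically optimal design

The matching design spends almost all controller states on one scalar channel, from the direction $a_0$ to the direction $b_0$.

**Proposition 5.5.** Suppose that the worst-case pair is unique and that $\rho(s)=ce^{-sh}$, with $h>0$ and possibly $c=0$. Then $\limsup n^{r+1}(\gamma_n-\gamma)$ is at most the right-hand side of (1.2).

*Proof.* Fix $\eta\in(0,1)$. Let $\Omega\to\infty$, and write $\Omega_1=\Omega/\log\Omega$ and $\xi=\omega/\Omega$. Constants may depend on $\eta$, except in terms written $O(\eta)$.

**Step 1: the model.** Let $\chi(s)=1/(1+(-s^2)^N)$, so that $\chi(j\xi)=1/(1+\xi^{2N})$. Fix $N\ge r+2$ so large that

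$$2(1+\eta)^{-2N}\le\eta,\qquad\int_{\mathbb R}|\xi|^{-r-2}(1-\chi(j\xi))\,d\xi\le\frac2{r+1}+\eta .$$

Take $\Theta=\Theta_{h,(1+\eta)\Omega}$ from Lemma B.1. The right half-plane poles of $\chi(s/\Omega)$ are simple, with modulus $\Omega$ and real part proportional to $\Omega$. At these poles $\Theta=O(\Omega^{-\infty})$. Subtract the corresponding principal parts from $\Theta(s)\chi(s/\Omega)$. The result is a stable rational function $\Psi$, of degree at most $(1+\eta)h\Omega/\pi+o(\Omega)$, with

$$
|e^{-j\omega h}-\Psi(j\omega)|\le(1+\eta)(1-\chi(j\xi))+O(\Omega^{-\infty}),\qquad e^{-h}-\Psi(1)=O(\Omega^{-2N}).\tag{5.7}
$$

Let $\rho_1$ be (5.2) with each $e^{-s\tau_i}$ replaced by $\Theta_{\tau_i,\Omega_1}$. Define

$$\hat G=G^{\Omega_1}+\frac{c\Psi-\rho_1}{(s+1)^r}\,\frac{b_0a_0^T}{|a_0|^2|b_0|^2},\qquad\Delta=G-\hat G .$$

The added term has rank one. Hence $\hat G$ is stable rational, of degree at most $(1+\eta)h\Omega/\pi+o(\Omega)$.

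Put $\beta=\Omega_1^{-r}(\mu_{\Omega_1}+\Omega_1^{-2})$. Use Appendix B and (5.7) for $|\omega|\le\Omega_1$, and use (3.1) for $|\omega|>\Omega_1$. On the imaginary axis this gives

$$
|\Delta|\lesssim\beta,\qquad b_0^T\Delta a_0=\frac{c(e^{-sh}-\Psi)}{(s+1)^r}+O(\beta/\Omega_1).\tag{5.8}
$$

**Step 2: the weights.** There is a stable rational $\alpha$, independent of $\Omega$, with $\alpha(0)=0$ and

$$|\alpha(j\xi)|^2\ge(1+\eta)|c|\frac{1-\chi(j\xi)}{|\xi|^r},\qquad I_\alpha:=\frac1{2\pi}\int_{\mathbb R}\frac{|\alpha(j\xi)|^2}{\xi^2}d\xi\le\frac{|c|}{\pi(r+1)}+O(\eta).$$

Indeed, the required lower bound divided by $\xi^2/(1+\xi^2)$ is even and continuous on the extended line. Approximate it from above, within $\eta$, by a positive even rational function. Take a spectral factor and multiply it by $s/(s+1)$.

Decompose vectors orthogonally as $a=t_aa_0+a^\perp$ and $b=t_bb_0+b^\perp$. By stacking scalar weights, we obtain a stable rational $W_1$ of bounded degree with

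$$|W_1a|^2=\big(\Omega^{-r}|\alpha(j\xi)|^2+k_2\beta\Omega^{-1/2}\big)|t_a|^2+k_2\beta\Omega^{1/2}|a^\perp|^2 .$$

Choose $W_2$ so that $|W_2^*b|^2$ is the same expression in $t_b$ and $b^\perp$. Both weights tend to zero in $\mathcal H_\infty$.

For a large constant $k_2$, (5.7), (5.8) and Young's inequality give $2|b^*\Delta a|\le|W_1a|^2+|W_2^*b|^2$. Scaling $a$ and $b$ by reciprocal factors, we get

$$
|b^*\Delta a|\le|W_1a|\,|W_2^*b|\qquad\text{for all }a,b,\omega.\tag{5.9}
$$

Let $a_*=(w,u)$ and $b_*=(z,v)$ be the worst-case signals. Their transforms are $a_0/(1+j\omega)$ and $b_0/(1+j\omega)$, plus transforms of functions in $H^1(\mathbb R)$. With the weight $\beta$, the squared norms of the leading parts are $O(\Omega_1^{-r-1})$. Those of the remainders are $O(\Omega_1^{-r-2})$. Since also $|\alpha(j\xi)|\lesssim|\xi|$, we obtain

$$
\begin{aligned}
\|W_1a_*\|^2+\|W_2^*b_*\|^2&=(2I_\alpha+o(1))\,\Omega^{-r-1},\\
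\|\Delta a_*\|^2+\|\Delta^*b_*\|^2+|\langle\Delta a_*,b_*\rangle|&=o(\Omega^{-r-1}).
\end{aligned}\tag{5.10}
$$

Only the inner product needs a further argument. The terms involving a remainder contribute $O(\Omega_1^{-r-3/2})$. By (5.8) and the Poisson formula, the leading parts contribute $2^{-r-1}c(e^{-h}-\Psi(1))+O(\Omega_1^{-r-2})$. This is negligible by (5.7).

**Step 3: feasibility of an augmented problem.** Put $\varepsilon=(I_\alpha+\eta)\Omega^{-r-1}$ and $g=\gamma+\varepsilon$. Let $P$ be the rational plant with an additional disturbance $d$ and an additional performance output $e$,

$$(z,y)=\hat G(w,u)+W_2d,\qquad e=W_1(w,u).$$

Consider now arbitrary $X=(a,b)$, where $a=(w,u)$, $b=(z,v)$, $w,z\in\mathcal L_2$, $u\in\mathcal L_+$ and $v\in\mathcal L_-$. Define the Hermitian forms

$$
\begin{aligned}
\mathcal F(X)&=\gamma(\|w\|^2+\|z\|^2)-2\Re\langle Ga,b\rangle,\\
\langle\mathcal PX,X\rangle&=\varepsilon(\|w\|^2+\|z\|^2)+2\Re\langle\Delta a,b\rangle-\|W_1a\|^2-\|W_2^*b\|^2 .
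\end{aligned}
$$

We claim that, for large $\Omega$, every $f=(w,z)$ can be completed by some $u,v$ so that

$$\mathcal F(X)+\langle\mathcal PX,X\rangle\ge0.\tag{5.11}$$

Let $f_*$ be the worst-case pair and $X_*=(a_*,b_*)$. By (5.1) and the support conditions, $X_*$ is $\mathcal F$-orthogonal to every $X$. Write $f=tf_*+f'$ with $f'\perp f_*$. Complete $f'$ to $X'$ by $(v',u')=-k_3\Pi Lf'$. Then

$$\mathcal F(X')=\mathcal E(f')+2k_3\|\Pi Lf'\|^2 .$$

The operator $\Pi L$ has closed range, so it is bounded below on $\mathcal X^\perp$. Together with Proposition 5.2, this gives $\mathcal F(X')\ge k_4\|X'\|^2$ for a fixed large $k_3$ and some $k_4>0$. For $X=tX_*+X'$, the left-hand side of (5.11) is therefore at least

$$(k_4-\|\mathcal P\|)\|X'\|^2-2|t|\,\|\mathcal PX_*\|\,\|X'\|+|t|^2\langle\mathcal PX_*,X_*\rangle .$$

Here $\|\mathcal P\|\to0$, and (5.10) gives

$$\|\mathcal PX_*\|^2=o(\Omega^{-r-1}),\qquad\langle\mathcal PX_*,X_*\rangle=(2\eta+o(1))\Omega^{-r-1}.$$

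This proves (5.11).

Next, suppose that $P_{21}(w,d)\in\mathcal L_+$ and $P_{12}^*(z,e)\in\mathcal L_-$. For any $u\in\mathcal L_+$ and $v\in\mathcal L_-$, causality gives

$$\langle P_{11}(w,d),(z,e)\rangle=\langle\hat Ga,b\rangle+\langle d,W_2^*b\rangle+\langle W_1a,e\rangle .$$

Choosing $u,v$ as in (5.11), we find

$$2\Re\langle P_{11}(w,d),(z,e)\rangle\le g\|w\|^2+g\|z\|^2+\|d\|^2+\|e\|^2 .$$

By Lemma A.1, the optimal closed-loop norm from $(g^{1/2}w,d)$ to $(g^{-1/2}z,e)$ is at most one.

**Step 4: the controller.** Lemma A.2 gives a controller of order at most $(1+\eta)h\Omega/\pi+o(\Omega)$ for which that norm is less than $1+\Omega^{-r-2}$. Its model parameter is uniformly bounded, by Assumption 3.3 and $\|\Delta\|_\infty\to0$. So it is admissible by Lemma A.3.

Fix a frequency and an input vector $w$ of the true closed loop. Put $a=(w,u)$ and $e=W_1a$. By (5.9) there is a vector $d$ with $W_2d=\Delta a$ and $|d|\le|e|$. These vectors satisfy the closed-loop equations of $P$, whence

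$$g^{-1}|z|^2+|e|^2\le(1+\Omega^{-r-2})^2\big(g|w|^2+|d|^2\big).$$

Since $|e|\lesssim|w|$, the true closed-loop norm is at most $g+O(\Omega^{-r-2})$.

For $\Omega=\pi n/((1+2\eta)h)$ and large $n$, the order is at most $n$. Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎

Propositions 5.4 and 5.5 combine into the second main result.

**Theorem 5.6.** Let Assumptions 3.1, 3.3, 3.4 and 5.1 hold.

1. If some worst-case pair has $\rho\not\equiv0$, then $n^{r+1}(\gamma_n-\gamma)$ lies between two positive constants for all large $n$.
2. If the worst-case pair is unique and $\rho\equiv0$, then $\gamma_n-\gamma=o(n^{-r-1})$.
3. If the worst-case pair is unique and $\rho(s)=ce^{-sh}$, then

$$\gamma_n=\gamma+\frac{|c|}{(r+1)\pi}\Big(\frac h{\pi n}\Big)^{r+1}+o(n^{-r-1}).$$

### 5.4. Delays in the controller

The framework of [6] also allows delays in the controller. One such delay removes the leading term of the loss.

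**Corollary 5.7.** Under the hypotheses of Theorem 5.6(3), there are strongly stabilizing controllers with at most $n$ states and one scalar delay element whose closed-loop strong norm is $\gamma+o(n^{-r-1})$.

*Proof.* As in a Smith predictor, replace the measurement $y$ by $y-\Sigma u$, where

$$\Sigma(s)=\frac{ce^{-sh}}{(s+1)^r}\,\frac{v_0u_0^T}{|u_0|^2|v_0|^2}.$$

This takes $r$ states and one delay, which we regard as an additional independent delay of the plant. Only $G_{22}$ changes. Hence the assumptions, the numbers $r$ and $\gamma$, and the worst-case signals are preserved. The new ripple function is $\rho-ce^{-sh}\equiv0$, so Theorem 5.6(2) applies. ∎

**Remark 5.8.** The same construction shows that case 2 of Theorem 5.6 is fragile. Adding an arbitrarily small nonzero multiple of $e^{-sh}(s+1)^{-r}v_0u_0^T$ to $G_{22}$ moves the plant to case 1.

## 6. Examples

In Examples 2.1 and 2.2 the ripple function is a single exponential with $h=\tau$. Its coefficient is $c=b_0^TCB_2u_0$ and $c=b_0^TCA_1Ba_0$, respectively. If the four assumptions hold, the worst-case pair is unique and $c\ne0$, then

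$$\gamma_n-\gamma\sim\frac{|c|\tau^2}{2\pi^3n^2}\quad\text{(input delay)},\qquad\gamma_n-\gamma\sim\frac{|c|\tau^3}{3\pi^4n^3}\quad\text{(state delay)}.$$

For the plant (2.1), all hypotheses can be checked by hand. We have $|G_{12}|=|G_{21}|=1$ on the axis, and both $\gamma_a$ and the non-causal optimum are zero. Since $Q_*=1$ and $T_{Q_*}=1$, a worst-case pair satisfies $z=w\in\mathcal L_+\ominus G_{12}\mathcal L_+$. This space is one-dimensional. Up to sign,

$$w=z=u=\sqrt2e^{-t}1_{t>0},\qquad v=-\sqrt2e^{t}1_{t<0}.$$

All four jumps equal $\sqrt2$. For $r\ge1$ we obtain $\rho(s)=2\kappa e^{-s\tau}$ and

$$\gamma_n-1\sim\frac{2|\kappa|\tau^{r+1}}{(r+1)\pi^{r+2}}\,n^{-r-1}.$$

For $r=0$ we argue directly. Let $K\not\equiv0$ be admissible, of order at most $n$; the zero controller has norm $2$. From $T_Q=1+G_{12}(Q-1)$ and $w\perp G_{12}\mathcal L_+$, we get

$$\|T_Q\|_\infty^2\ge1+\|(Q-1)w\|^2 .$$

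Also $1/K=1/Q+\kappa e^{-s\tau}$. So there is $\eta>0$, depending only on $\kappa$, such that $\Im(1/K)$ has the sign of $-\kappa\sin\omega\tau$ wherever $|Q-1|\le\eta$ and $|\sin\omega\tau|\ge\frac12$.

The function $\Im(1/K(j\omega))$ changes sign at most $2n$ times. It therefore has no sign change in at least $n$ of the first $3n$ periods of $\sin\omega\tau$. On a third of each such period, $|Q-1|>\eta$. Hence $\|(Q-1)w\|^2\gtrsim1/n$. Together with Theorem 4.2, this shows that $\gamma_n-1$ has exact order $1/n$.

The exponent in Theorem 4.2 is thus attained for every $r\ge0$.

## 7. Conclusions

We considered regular, strongly stable or pre-stabilized DDAE plants whose high-frequency gain is below the optimum. The results are as follows.

1. Restricting the controller to order $n$ costs $O(n^{-r-1})$ in the strong $\mathcal H_\infty$ norm, and this exponent is sharp for each $r\ge0$.
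2. Under Assumption 5.1 and uniqueness of the worst-case pair, the ripple function decides whether this rate is exact for a given plant.
3. If, in addition, the ripple is a single exponential, the constant is given by (1.2), and one controller delay removes the leading term.

We have not determined the constant for $r=0$ or for ripples with several exponentials. Singular problems, such as noise-free state feedback, are not covered. Neither are problems in which the high-frequency gain is the binding constraint.

## Appendix A. Technical lemmas

The first two lemmas restate known results.

**Lemma A.1.** Let $P_{11},P_{12},P_{21}\in\mathcal H_\infty$, with $P_{12}^*P_{12}$ and $P_{21}P_{21}^*$ uniformly positive on the imaginary axis. Then

$$\min_{Q\in\mathcal H_\infty}\|P_{11}+P_{12}QP_{21}\|_\infty=\sup\big\{|\langle P_{11}w,z\rangle|:\ \|w\|,\|z\|\le1,\ P_{21}w\in\mathcal L_+,\ P_{12}^*z\in\mathcal L_-\big\}.$$

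For real data, the minimum is attained by a real $Q$.

*Proof.* The outer factors of $P_{12}$ and $P_{21}$ are invertible in $\mathcal H_\infty$. They can be absorbed in $Q$, and they do not affect the support conditions. Complete the inner factors to unitary-valued functions. The identity then becomes the four-block distance formula [2, 14]. For real data, average $Q(s)$ and $\overline{Q(\bar s)}$. ∎

**Lemma A.2.** Let $P$ be a stable rational plant of degree $N$. Suppose that $\|P_{11}+P_{12}QP_{21}\|_\infty<g$ for some $Q\in\mathcal H_\infty$. Then the same bound holds for a stable rational $\hat Q$ such that $K=\hat Q(I+P_{22}\hat Q)^{-1}$ is proper and has degree at most $N$.

*Proof.* We may take $Q$ real. After mapping the half-plane to the disc, $P$ is continuous on the circle. By convexity of the norm, the Fejér means of $Q$ eventually satisfy the strict bound. So the level $g$ is achievable by a rational controller for the plant with $P_{22}$ replaced by $P_{22}-P_{22}(\infty)$. By [4], it is achievable with order at most $N$. A loop shift restores $P_{22}(\infty)$. If necessary, the controller feedthrough is first perturbed slightly to make the shift well posed. ∎

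**Lemma A.3.** Let $\hat G$ and $\hat Q$ be stable rational, let $K=\hat Q(I+\hat G_{22}\hat Q)^{-1}$ be proper, and put $\Delta=G-\hat G$. Suppose that

$$\|\Delta_{22}\hat Q\|_\infty\le\tfrac12,\qquad|(\mathbb G_{0,22}(\zeta)-\hat G_{22}(\infty))\hat Q(\infty)|\le\tfrac12\quad(\zeta\in\overline{\mathbb D}^m).$$

Then a minimal realization of $K$ is admissible, and its parameter is $Q=\hat Q(I-\Delta_{22}\hat Q)^{-1}$. Moreover, $|T_Q-\hat T_{\hat Q}|\le k|\Delta|$ on the axis, where $k$ depends only on bounds for $G$, $\hat G$ and $\hat Q$.

*Proof.* Let $d_K$ be the characteristic polynomial of the controller. Up to nonzero constants, closing the loop multiplies the two determinants in Assumption 3.1 by $\det(I-\mathbb G_{0,22}(\zeta)K(\infty))$ and by $d_K\det(I-G_{22}K)$. We have

$$I-G_{22}K=(I-\Delta_{22}\hat Q)(I+\hat G_{22}\hat Q)^{-1},$$

and the analogous identity holds for $\mathbb G_{0,22}(\zeta)$ and $K(\infty)$.

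Realize $K$ as a feedback loop of stable realizations of $\hat Q$ and $\hat G_{22}$. Then $d_K/\det(I+\hat G_{22}\hat Q)$ is a Hurwitz polynomial, so neither factor vanishes on the relevant set. Passing to a minimal realization only removes characteristic roots. The formula for $Q$ and the estimate follow by substitution. ∎

## Appendix B. Finite dimensional models

**Lemma B.1.** For $h>0$ and $\Omega\ge2$ there is a real rational inner function $\Theta_{h,\Omega}$, of degree at most $h\Omega/\pi+O(\Omega^{3/4})$, such that

$$\Theta_{h,\Omega}(s)-e^{-sh}=O(\Omega^{-\infty})\quad\text{uniformly for }\Re s\ge0,\ |s|\le\Omega .$$

*Proof.* We start from the partial fraction expansion

$$\tanh\frac{sh}2=\frac4h\sum_{k\ge0}\frac s{s^2+\omega_k^2},\qquad\omega_k=\frac{(2k+1)\pi}h .$$

Keep the terms with $\omega_k\le\Omega_2:=\Omega+\Omega^{3/4}$. The others sum to $s\int(1+s^2x)^{-1}d\nu(x)$, where $\nu$ is a positive measure on $[0,\Omega_2^{-2}]$ of mass at most $h/2$.

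Let $N=\lceil\Omega^{1/2}\rceil$. By Carathéodory's theorem, there is a positive measure on the same interval with at most $N+1$ atoms and the same moments of orders $0,\dots,N-1$. Replace $\nu$ by this measure, and call the resulting rational function $q$. It has the stated degree. With $\vartheta=\Omega^2/\Omega_2^2$, the geometric series gives

$$|q(j\omega)-\tanh(j\omega h/2)|\le\frac{h\Omega\,\vartheta^N}{1-\vartheta}=O(\Omega^{-\infty}),\qquad|\omega|\le\Omega,$$

where the common poles cancel.

The function $q$ has positive real part in the open right half-plane and is imaginary on the axis. So $\Theta_{h,\Omega}=(1-q)/(1+q)$ is inner. This Cayley transform is 2-Lipschitz on the imaginary axis, and it maps $\tanh(sh/2)$ to $e^{-sh}$. This proves the estimate on $[-j\Omega,j\Omega]$.

That segment has harmonic measure at least $\frac12$ at each point of the half-disc, relative to the half-plane. The error is bounded by $2$ in the half-plane. The two-constants theorem extends the estimate to the half-disc. ∎

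**Lemma B.2.** Let $G^\Omega(s)=\mathbb G\big(s,\Theta_{\tau_1,\Omega}(s),\dots,\Theta_{\tau_m,\Omega}(s)\big)$. For large $\Omega$, this function is stable rational of degree $O(\Omega)$, and

$$|G(j\omega)-G^\Omega(j\omega)|\lesssim\Omega^{-r}1_{|\omega|>\Omega}+O(\Omega^{-\infty}).$$

For $|\omega|>\Omega$, the matrix $G^\Omega(j\omega)$ lies within $O(1/\Omega)$ of $\mathbb G_0(\mathbb T^m)$. In particular, $G^\Omega$ is bounded and satisfies the rank conditions of Assumption 3.3 on the axis, uniformly in $\Omega$.

*Proof.* Choose $R_0$ such that $sE-A(\zeta)$ is nonsingular and (3.1) holds for $|s|\ge R_0$ and $\zeta\in\overline{\mathbb D}^m$. In this region,

$$|\mathbb G(s,\zeta)-\mathbb G(s,\zeta')|\lesssim|s|^{-r}|\zeta-\zeta'| .$$

The functions $\Theta_{\tau_i,\Omega}$ map the closed right half-plane into the closed disc, and the axis into the circle.

On the compact set $\{\Re s\ge0,\ |s|\le R_0\}$, Lemma B.1 and Assumption 3.1 show that the characteristic matrix remains invertible. Its inverse changes by $O(\Omega^{-\infty})$ there. These facts give stability and the estimates. The degree bound holds because $\mathbb G$ is a fixed rational function. ∎
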